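# Recursive CFR with Inexact Values: Convergence at Every Information Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Counterfactual Regret Minimization (ReCFR) replaces cumulative regrets by Recursive Substitute Values (RSVs), which are easier to learn. Its convergence theorem gives exploitability $O(1/\sqrt T)$, but it assumes exact RSVs and says little about rarely reached information sets. This paper presents Staged ReCFR, which removes both restrictions. Suppose that normalized RSVs carry adversarial errors of size $\delta$, and that reach probabilities are known within a factor of two. After $T$ iterations, the gain from deviating, conditioned on any information set, is $\tilde O(1/T+\delta^{2/5})$. The hidden factor is polynomial in the numbers of information sets and actions, and it contains no reach or chance probability. The algorithm freezes information sets in decreasing order of reach. Without freezing, exponentially small errors can destroy the guarantee. As a consequence, polynomially many bootstrap samples suffice to compute an approximate sequential equilibrium.

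**Index Terms.** Imperfect information games, counterfactual regret minimization, function approximation, sequential equilibrium.

## I. Introduction

Large two-player zero-sum Imperfect Information Games (IIGs) are usually solved by variants of Counterfactual Regret Minimization (CFR) [2], often with learned quantities in place of tables. Liu, Li and Togelius [1] designed ReCFR for this setting. It computes each strategy from Recursive Substitute Values (RSVs) [3], which depend on the past only through the average strategy. Their main theorem bounds the regret of ReCFR and yields exploitability $O(1/\sqrt T)$.

That theorem leaves two gaps. First, it requires exact RSVs, and the bootstrap method of [1] provides them only with infinitely many samples per iteration. Second, exploitability weights each information set (infoset) by its reach. A bound conditioned on one infoset is obtained by dividing by that reach, which can be arbitrarily small. The gaps compound, because an error at a frequent infoset can disturb the play at much rarer ones.

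This paper closes both gaps together. It makes three contributions.

- A variant of ReCFR is shown to make every infoset conditionally $\varepsilon$-optimal with RSVs of accuracy about $\varepsilon^{5/2}$, using $\tilde O(1/\varepsilon)$ iterations (Theorem 3). The remaining factors are polynomial, and no reach or chance probability appears. For ordinary exploitability, accuracy about $\varepsilon^{3/2}$ is enough (Corollary 1).
- Freezing infosets in order of reach is shown to be safe under a suitable regularizer, whichever solver is used between freezings (Theorem 2). Two lower bounds explain the design. The original ReCFR has no such guarantee even with exact values, and the new iteration without freezing fails under exponentially small errors (Propositions 1 and 2).
- A polynomial bound is given on the number of bootstrap samples needed for the whole computation (Corollary 2).

Sections II and III give related work and background. Section IV modifies the RSVs, Section V presents the algorithm, and Section VI treats bootstrap learning. Section VII concludes. All proofs are in the appendices. The paper is theoretical and reports no experiments.

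## II. Related Work

ReCFR was later interpreted as a form of Follow the Regularized Leader [5]. With exact values, exploitability $O(1/T)$ is attained by first-order methods [6], whose dependence on the game size was sharpened in [7]. Scale-invariant CFR variants attain this rate when a full-reach equilibrium exists [8], [9]. Matrix games can even be solved with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products [10]. We claim no improvement for ordinary exploitability with exact values.

For approximated regrets, the analyses of Regression CFR and Deep CFR [11]–[13] turn an error $\delta$ in the average regrets into exploitability $O(1/\sqrt T+\sqrt\delta)$. Corollary 1 gives $\tilde O(1/T+\delta^{2/3})$ for approximated RSVs. The dependence is linear when only instantaneous values are approximated and regrets are accumulated exactly [14]. None of these bounds is conditioned on an infoset.

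Optimality at every infoset is the subject of equilibrium refinements [4]. Refinements can be computed in polynomial time from an exact description of the game [15], [16]. Iterative methods solve perturbed games [17], [18], or converge asymptotically to a perfect equilibrium [19], [20]. Konicki et al. [21] state an $O(1/\sqrt T)$ bound on local conditional regrets. All of these use exact values. We know of no earlier reach-independent guarantee under inexact values.

Several ingredients below are borrowed.

- Paying a regularization bonus to one player and charging it to the other comes from [22]. See also the bidilated regularizer of [23].
- Inverse-square action weights appear in [24].
- The two-step update follows mirror prox [25] and the excessive gap technique [26].
- Lemma 4 uses the cut-and-paste identity of communication complexity [27].

Fixing part of a strategy and re-solving the rest is also familiar, and it is known to be unsafe in general [28]. Theorem 2 gives conditions under which it is safe.

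## III. Notations and Background

The game is finite, two-player and zero-sum, with perfect recall. Payoffs satisfy $|u_p(z)|\le1$ at terminal histories $z$, and all chance probabilities are positive. The opponent of player $p$ is denoted by $o$. Player $p$ has infosets $\mathcal I_p$, and $\mathcal I=\mathcal I_1\cup\mathcal I_2$. In a formula about an infoset $I$, $p$ is its owner.

Let $n=|\mathcal I|$, and let $m\ge2$ bound the number of actions at an infoset. Let $D\le n$ be the largest number of moves that one player makes in a play.

For a profile $\sigma$, the reach of a history factors as $\pi^\sigma(h)=\pi^\sigma_p(h)\pi^\sigma_{-p}(h)$, where the second factor belongs to the opponent and chance. Put $\pi^\sigma_{-p}(I)=\sum_{h\in I}\pi^\sigma_{-p}(h)$ and $\pi^\sigma(I)=\pi^\sigma_p(I)\pi^\sigma_{-p}(I)$. The sets $Z(I,a)$ and $Succ_p(I,a)$ contain, respectively, the terminal histories and the infosets of $p$ at which the latest move of $p$ was $a$ at $I$.

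### A. Exploitability at Every Infoset

The total exploitability is $\epsilon(\sigma)=\sum_p\max_{\sigma'_p}u_p(\sigma'_p,\sigma_o)$. Let $v^\sigma_p(I)$ be the counterfactual value of $I$. For a fully mixed $\sigma$, define the *sequential exploitability*

$$
\epsilon_{\rm seq}(\sigma)=\max_{I\in\mathcal I}\ \max_{\sigma'_p}\ \frac{v_p^{\langle\sigma'_p,\sigma_o\rangle}(I)-v_p^\sigma(I)}{\pi^\sigma_{-p}(I)} .
$$

This is the largest gain from changing a continuation strategy, given an infoset and the beliefs obtained from Bayes' rule. The reaches of a player's first infosets sum to at most one, so $\epsilon(\sigma)\le2\epsilon_{\rm seq}(\sigma)$. If $\epsilon_{\rm seq}$ tends to zero along a sequence, every limit point of the strategies and beliefs is a sequential equilibrium [4].

We write $Q^\sigma(I)=\mathbb E^\sigma[u_p\mid I]$ and $Q^\sigma(I,a)=\mathbb E^\sigma[u_p\mid I,a]$.

### B. Recursive CFR

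At iteration $t$, ReCFR computes RSVs bottom-up against the average opponent. It determines $v'(I)$ from

$$\sum_a\big(tv'(I,a)-tv'(I)\big)_+^2=\lambda^t_p(I)$$

and applies regret matching to the differences. For a suitable $\lambda^t_p(I)$, Theorem 2 and Corollary 1 of [1] give

$$\epsilon(\bar\sigma^T)\le \frac1{\sqrt T}\sum_{I\in\mathcal I}\Delta(I)\sqrt{\pi^{\bar\sigma^T}_{-p}(I)\,|A(I)|},$$

where $\Delta(I)$ is the payoff range below $I$. No choice of $\lambda^t_p(I)$ extends this bound to $\epsilon_{\rm seq}$.

**Proposition 1.** *For every $D$ there is a game with $n=D$ and $m=2$ with the following property. If $\bar\sigma$ is a reach-weighted average in which the uniform strategy has weight $\omega>0$, then $\epsilon_{\rm seq}(\bar\sigma)\ge\omega^{1/D}/(2D)$. In particular, ReCFR has $\epsilon_{\rm seq}(\bar\sigma^T)\ge T^{-1/D}/(2D)$.*

## IV. Revisiting RSVs

### A. A New Local Rule

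Fix $0<\tau\le1/(mD)$. For a vector $q$ of action values, define $\phi(q)>\max_aq_a$, the gaps $d_a=\phi(q)-q_a$, and a distribution $\psi(q)$ by

$$
\sum_a\frac1{\phi(q)-q_a}=\frac1\tau,\qquad \psi_a(q)=\frac{d_a^{-2}}{\sum_{a'}d_{a'}^{-2}} .\tag{1}
$$

The root exists and is unique by monotonicity. Compared with ReCFR, the exponent $2$ in the constraint has become $-1$, so poor actions keep a polynomially large probability. For a distribution $s$ over the actions, define a *bonus* and a local loss:

$$
b(s)=\tau\Big(\sum_a\sqrt{s_a}\Big)^2,\qquad L(q,s)=\phi(q)-\langle q,s\rangle-b(s).
$$

**Lemma 1.** *For all $q,\hat q$ and all distributions $s,s'$:*

*(a) $\tau\le d_a\le\max_{a'}q_{a'}-q_a+m\tau$ and $\psi_a(q)\ge(\tau/d_a)^2$.*

*(b) $L(q,\psi(q))=0$ and $L(q,s)\ge\frac\tau2{\rm KL}(s\|\psi(q))$.*

*(c) If $\|q-\hat q\|_\infty\le x$, then $|\phi(q)-\phi(\hat q)|\le x$, $\ |\ln(\psi_a(q)/\psi_a(\hat q))|\le8x/\tau$, and*

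$$L(q,\psi(\hat q))\le\frac{2x^2}\tau,\qquad L(q,s)\ge\frac\tau4{\rm KL}(s\|\psi(\hat q))-\frac{2x^2}\tau .$$

*(d) $\tau\le b(s)\le m\tau$ and $(b(s)-b(s'))^2\le4m^2\tau^2\,{\rm KL}(s\|s')$.*

### B. RSVs in a Partly Frozen Game

Let $\beta^\sigma_p(z)\in[0,mD\tau]$ be the sum of $b(\sigma(I))$ over the infosets of $p$ on the path to $z$. The regularized payoff is

$$F_p(\sigma_p,\sigma_o)=\mathbb E^\sigma\big[u_p+\beta^\sigma_p-\beta^\sigma_o\big].$$

It is zero-sum, and its integrand lies in $[-2,2]$.

A *stage* consists of a nonempty set $\mathcal J\subseteq\mathcal I$ of *active* infosets and a fixed, fully mixed distribution at each remaining *frozen* infoset. Put $\mathcal J_p=\mathcal J\cap\mathcal I_p$. A strategy is *admissible* if it uses the fixed distributions. Bonuses are also paid at frozen infosets, so $F_p$ does not depend on the stage.

The *weight* $w>0$ of the stage is the probability that a play meets $\mathcal J$. It is the same for all admissible profiles.

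A *mixture* $\mu=\sum_k\mu_k[\sigma^k_o]$ is a formal positive combination of fully mixed admissible strategies. We extend $F_p(\sigma_p,\cdot)$ and $\pi_{-p}$ linearly to mixtures, and identify $\sigma_o$ with $[\sigma_o]$. Put

$$g(z)=\sum_k\mu_k\pi^{\sigma^k}_{-p}(z)\big(u_p(z)-\beta_o^{\sigma^k}(z)\big).$$

The RSVs $v'$ and the normalized RSVs $q^\mu$ are defined bottom-up by

$$
v'(I,a)=\sum_{z\in Z(I,a)}g(z)+\sum_{I'\in Succ_p(I,a)}v'(I'),\qquad q^\mu(I,a)=\frac{v'(I,a)}{\pi^\mu_{-p}(I)},\tag{2}
$$

$$
\frac{v'(I)}{\pi^\mu_{-p}(I)}=\begin{cases}\phi(q^\mu(I,\cdot)),&I\text{ active},\\ \langle q^\mu(I,\cdot),s\rangle+b(s),&I\text{ frozen at }s.\end{cases}\tag{3}
$$

The *response* to $\mu$ is the admissible strategy that plays $\psi(q^\mu(I,\cdot))$ at every active infoset. Let $V_p(\mu)$ be the maximum of $F_p(\sigma_p,\mu)$ over admissible $\sigma_p$. The *gap* of a profile in the stage is

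$$G(\sigma)=V_1(\sigma_2)+V_2(\sigma_1)\ge0 .$$

Part (a) of the next lemma adapts Lemma 3 of [1].

**Lemma 2.** *(a) For every admissible $\sigma_p$,*

$$V_p(\mu)-F_p(\sigma_p,\mu)=\sum_{I\in\mathcal J_p}\pi_p^\sigma(I)\,\pi^\mu_{-p}(I)\,L\big(q^\mu(I,\cdot),\sigma(I)\big).$$

*(b) Always $|q^\mu(I,a)|\le2$. If $\mu=[\bar\sigma_o]+\alpha[\sigma_o]$, then*

$$|q^\mu(I,a)-q^{\bar\sigma_o}(I,a)|\le4\alpha\,\pi^\sigma_{-p}(I)/\pi^{\bar\sigma}_{-p}(I).$$

*(c) Suppose that $\sigma_p$ is the response to $\sigma_o$, $I\in\mathcal J_p$, and $q=q^{\sigma_o}(I,\cdot)$. Then $|q_a-Q^\sigma(I,a)|\le mD\tau$ and $|\phi(q)-Q^\sigma(I)|\le mD\tau$.*

Finally, define

$$K_p(\sigma,\sigma'\mid\nu)=\sum_{I\in\mathcal I_p}\pi^\sigma_p(I)\,\pi^\nu_{-p}(I)\,{\rm KL}(\sigma(I)\|\sigma'(I)).$$

By the chain rule, this is the relative entropy between the laws of $z$ under $\langle\sigma_p,\nu_o\rangle$ and $\langle\sigma'_p,\nu_o\rangle$. For admissible strategies, only active infosets contribute.

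**Lemma 3.** *Let $\sigma,\sigma'$ be fully mixed, with $\pi_p^{\sigma'}(z)\le2\pi_p^\sigma(z)$ for all $p$ and $z$. Then*

$$\big|F_1(\sigma_1,\sigma_2)-F_1(\sigma_1,\sigma_2')-F_1(\sigma_1',\sigma_2)+F_1(\sigma_1',\sigma_2')\big|\le8\sum_pK_p(\sigma,\sigma'\mid\sigma).$$

Proposition 1 and Lemmas 1–3 are proven in Appendix A.

## V. A New CFR Algorithm

The algorithm knows each player's tree of infosets and actions. All other information about the game comes from the following estimates.

**Assumption 1.** *For a requested mixture $\mu$ or profile $\sigma$, and for every active $I$, the algorithm receives estimates with*

$$\|\hat q^\mu(I,\cdot)-q^\mu(I,\cdot)\|_\infty\le\delta,\qquad \pi^\sigma_{-p}(I)\le\hat\pi^\sigma_{-p}(I)\le2\pi^\sigma_{-p}(I).$$

*The errors may be chosen adversarially and anew at every request.*

An *approximate response* plays $\psi(\hat q^\mu(I,\cdot))$ at every active infoset. Strategies are stored in tables, and arithmetic on the estimates, including the solution of (1), is exact.

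**Algorithm 1: Staged ReCFR**

1. Input $\tau$ and $T$. Set $\theta=\tau/(160D)$ and $\mathcal J=\mathcal I$.
2. While $\mathcal J\ne\emptyset$, run one stage:
   1. Make $\bar\sigma(I)$ uniform at every $I\in\mathcal J$.
   2. Repeat $T$ times:
      - For both players, let $\tilde\sigma_p$ be an approximate response to $\bar\sigma_o$.
      - Set $\alpha=\frac\theta2\min_{I\in\mathcal J}\hat\pi^{\bar\sigma}_{-p}(I)/\hat\pi^{\tilde\sigma}_{-p}(I)$.
      - For both players, let $\sigma_p$ be an approximate response to $[\bar\sigma_o]+\alpha[\tilde\sigma_o]$.
      - At all infosets simultaneously, set $\bar\sigma(I)\leftarrow\dfrac{\pi_p^{\bar\sigma}(I)\bar\sigma(I)+\alpha\pi_p^\sigma(I)\sigma(I)}{\pi_p^{\bar\sigma}(I)+\alpha\pi_p^\sigma(I)}$.
   3. Put $\hat\pi(I)=\pi^{\bar\sigma}_p(I)\hat\pi^{\bar\sigma}_{-p}(I)$ and $M=\sum_{I\in\mathcal J}\hat\pi(I)$. Freeze at $\bar\sigma(I)$ every $I\in\mathcal J$ with $\hat\pi(I)\ge M/(16Dn)$, and remove it from $\mathcal J$.
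3. Output $\bar\sigma$.

As in ReCFR, no regrets are accumulated. Only $\bar\sigma$ and $\mathcal J$ pass from one iteration to the next. Each stage freezes at least one infoset, so there are at most $n$ stages.

### A. Properties of One Stage

**Theorem 1.** *If $\delta\le\theta$, then a stage of weight $w$ ends with*

$$G(\bar\sigma)\le w\left(4m^De^{-\theta T/(9n)}+\frac{20DT\delta^2}\tau\right).$$

The error enters quadratically. It is also multiplied by $w$, so it shrinks as infosets are frozen. The first stage alone controls ordinary exploitability.

**Corollary 1.** *For $\varepsilon\in(0,1]$, let $\tau=\varepsilon/(4mD)$ and $T=\lceil(9n/\theta)\ln(16m^D/\varepsilon)\rceil$. If $\delta^2\le\varepsilon\tau/(80DT)$, the first stage ends with $\epsilon(\bar\sigma)\le\varepsilon$.*

One stage does not control $\epsilon_{\rm seq}$ under errors, however long it runs.

**Proposition 2.** *Fix $n\ge3$. For every sufficiently small $\tau$ there is a game with $n$ infosets, $m=2$ and $D=1$ with the following property. For every $T\ge320/\tau$, errors of size $\delta=2\tau^{n/3}$ can make the first stage end with $\epsilon_{\rm seq}(\bar\sigma)\ge1/5$.*

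In this game each infoset reacts to a more frequent one and amplifies its error. These three results are proven in Appendix B.

### B. Properties of Staged ReCFR

Freezing stops the amplification, but later stages might make a frozen decision wrong. To rule this out, we measure how far they can move the play, using the Hellinger distance

$$\mathsf H(\sigma,\sigma')^2=\sum_z\Big(\sqrt{\pi^\sigma(z)}-\sqrt{\pi^{\sigma'}(z)}\Big)^2 .$$

**Lemma 4.** *Every stage has a fully mixed admissible profile $\sigma^*$ in which each strategy is the response to the other. Every fully mixed admissible $\sigma$ satisfies $\mathsf H(\sigma,\sigma^*)^2\le4G(\sigma)/\tau$.*

**Theorem 2.** *Let $\zeta=\tau^3/(2^{17}Dn)$. Suppose that infosets are frozen by the rule of Algorithm 1, and that every stage ends with a fully mixed admissible profile whose gap is at most $\zeta$ times the weight of the stage. Then the output satisfies $\epsilon_{\rm seq}(\bar\sigma)\le3mD^2\tau$.*

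The proof uses the local rule (1) in an essential way. An action with gap $d_a$ has probability at least $(\tau/d_a)^2$. A Hellinger movement of order $\tau\sqrt{\pi(I)}$ therefore changes its conditional value by at most $d_a$, which cannot make it substantially better than the frozen decision.

Combining the two theorems gives the main result.

**Theorem 3.** *For $\varepsilon\in(0,1]$, set*

$$\tau=\frac\varepsilon{3mD^2},\qquad\zeta=\frac{\tau^3}{2^{17}Dn},\qquad\Lambda=\ln\frac{8m^D}\zeta,\qquad T=\Big\lceil\frac{9n\Lambda}\theta\Big\rceil .$$

*Suppose that Assumption 1 holds with*

$$\delta\le\delta_0:=\sqrt{\frac{\zeta\tau}{40DT}}=\Theta\!\left(\frac{\varepsilon^{5/2}}{n\,m^{5/2}D^{13/2}\sqrt\Lambda}\right).$$

*Then Staged ReCFR outputs a fully mixed profile with $\epsilon_{\rm seq}(\bar\sigma)\le\varepsilon$ after at most*

$$nT=O\big(n^2mD^3\Lambda/\varepsilon\big)$$

*iterations. Here $\Lambda=O(D\ln m+\ln(n/\varepsilon))$, and all hidden constants are absolute.*

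Thus, with $\varepsilon$ tuned to the error level and to a total budget of $N$ iterations,

$$\epsilon_{\rm seq}(\bar\sigma)\le{\rm poly}(n,m)\cdot\tilde O\big(1/N+\delta^{2/5}\big).$$

The proofs are in Appendix C.

## VI. Bootstrap Learning

### A. A Finite Sample Bound

As in [1], the recursion (2) is an expectation over one transition. A *transition from $(I,a)$ against $\mu$* is generated in two steps.

1. Draw a component $k$ and a history $h\in I$ with probability proportional to $\mu_k\pi^{\sigma^k}_{-p}(h)$.
2. Play $a$, and follow $\sigma^k_o$ and chance until the game ends or $p$ moves again.

The target is $u_p(z)-\beta_o^{\sigma^k}(z)$ at a terminal history $z$. At an infoset $I'$, it is the right side of (3) evaluated at $\hat q^\mu(I',\cdot)$. Working bottom-up over all infosets, let $\hat q^\mu(I,a)$ be the mean of $B$ fresh targets, clipped to $[-2,2]$.

**Corollary 2.** *Use the parameters of Theorem 3, reach estimates as in Assumption 1, and*

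$$B=\big\lceil13D^2\delta_0^{-2}\ln(4n^2mT/\eta)\big\rceil,\qquad\eta\in(0,1).$$

*Then $\epsilon_{\rm seq}(\bar\sigma)\le\varepsilon$ with probability at least $1-\eta$. The total number of transitions is ${\rm poly}(n,m)\cdot\tilde O(\varepsilon^{-6})$.*

The bound depends on neither the number of histories nor the chance probabilities. The proof is in Appendix C.

### B. Discussion

**Access to the game.** Corollary 2 starts transitions at a requested infoset, which is more than the ability to play whole games. Some such access is necessary for a reach-independent bound, since whole games may never reveal the payoffs below a rare infoset. Reach probabilities are also used by the implementation in [1]. Here they are needed only within a factor of two.

**Relationship with ReCFR.** Theorem 3 strengthens the convergence guarantee of [1] in its error tolerance, its solution concept and its rate. It does so for a modified algorithm, as Proposition 1 requires. It concerns self-play and does not bound regret against an arbitrary opponent.

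## VII. Conclusion

RSVs of inverse-polynomial accuracy suffice for nearly optimal play at every infoset, however rarely it is reached. The result combines a heavy-tailed local rule, a step size adapted to reach ratios, and freezing in order of reach. We have not optimized the polynomial factors, and we do not know whether the exponent $2/5$ can be raised to $1$. It also remains open whether the reach estimates can be dispensed with.

## Appendix A: Proofs for ReCFR and RSVs

We use two standard inequalities: $\|s-s'\|_1^2\le2{\rm KL}(s\|s')$ (Pinsker) and $\|\sqrt s-\sqrt{s'}\|_2^2\le{\rm KL}(s\|s')$.

### Proof for Proposition 1

Player 1 moves at nodes $1,\dots,D$ and either stops or continues. Stopping at node $i$ pays $-(i-1)/D$, and continuing at node $D$ pays $-1$.

The average continues at all nodes with probability at least $\omega2^{-D}$. At some node it therefore continues with probability at least $\omega^{1/D}/2$. Continuing there loses at least $1/D$ compared with stopping. ReCFR starts with the uniform strategy and weights its iterations equally, so $\omega=1/T$. ∎

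### Proof for Lemma 1

(a) Every term of $\sum_a1/d_a=1/\tau$ is at most $1/\tau$, and the largest is at least $1/(m\tau)$. This gives the bounds on $d_a$. Also $\sum_ad_a^{-2}\le(\sum_ad_a^{-1})^2=\tau^{-2}$.

(b) On the simplex, $L(q,s)=\langle d,s\rangle-b(s)$. At $s^*=\psi(q)$,

$$\partial_ab(s^*)=\tau\sum_{a'}\sqrt{s^*_{a'}/s^*_a}=\tau d_a\sum_{a'}1/d_{a'}=d_a .$$

Since $b$ is homogeneous of degree one, $\langle d,s\rangle-b(s)$ and its gradient vanish at $s^*$.

Write $b(s)=\tau\sum_{a,a'}\sqrt{s_as_{a'}}$. This shows that $b$ is concave on the nonnegative orthant. At an interior point of the simplex, take a direction $(s_a\xi_a)_a$ with $\sum_as_a\xi_a=0$. The second derivative of $-b$ in this direction is

$$\frac\tau4\sum_{a,a'}\sqrt{s_as_{a'}}(\xi_a-\xi_{a'})^2\ge\frac\tau4\sum_{a,a'}s_as_{a'}(\xi_a-\xi_{a'})^2=\frac\tau2\sum_as_a\xi_a^2 .$$

The right side is the second derivative of $\frac\tau2{\rm KL}(\cdot\|s^*)$. Hence $L(q,\cdot)-\frac\tau2{\rm KL}(\cdot\|s^*)$ is convex on the simplex, with minimum $0$ at $s^*$.

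(c) The function $\phi$ is monotone and commutes with adding a constant, so it changes by at most $x$. Each gap is at least $\tau$ and changes by at most $2x$, so its logarithm changes by at most $2x/\tau$. Squaring and normalizing gives $8x/\tau$.

Let $\hat s=\psi(\hat q)$ and $k={\rm KL}(s\|\hat s)$. By (b) and Pinsker's inequality,

$$L(q,s)-L(q,\hat s)=L(\hat q,s)+\langle\hat q-q,s-\hat s\rangle\ge\frac\tau2k-x\sqrt{2k}\ge\frac\tau4k-\frac{2x^2}\tau .$$

Taking $s=\psi(q)$ gives the first bound on $L$. The second follows from $L(q,\hat s)\ge0$.

(d) We have $1\le\sum_a\sqrt{s_a}\le\sqrt m$. Factoring the difference of squares gives $|b(s)-b(s')|\le2m\tau\|\sqrt s-\sqrt{s'}\|_2$. ∎

### Proof for Lemma 2

(a) Let $V$ be the sum of $v'(I)$ over the first infosets of $p$, plus the sum of $g(z)$ over the plays in which $p$ never moves. By (2) and perfect recall, the following sum telescopes:

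$$\sum_{I\in\mathcal I_p}\pi_p^\sigma(I)\Big(v'(I)-\sum_a\sigma(I,a)v'(I,a)\Big)=V-\sum_z\pi^\sigma_p(z)g(z).$$

Subtract $\sum_{I\in\mathcal I_p}\pi_p^\sigma(I)\pi^\mu_{-p}(I)b(\sigma(I))$ from both sides. The right side becomes $V-F_p(\sigma_p,\mu)$. By (3), frozen infosets contribute zero on the left, and active ones contribute the stated terms. These terms are nonnegative and vanish for the response. Hence $V=V_p(\mu)$.

(b) Draw $h\in I$ in proportion to $\pi^{\sigma^k}_{-p}(h)$, play $a$, and continue with $\langle\sigma_p,\sigma_o^k\rangle$. Let $e_k(\sigma_p)\in[-2,2]$ be the expectation of $u_p-\beta^{\sigma^k}_o$ plus the bonuses of $p$ after $I$. The argument of (a), restricted to the infosets after $(I,a)$, shows that

$$v'(I,a)=\max_{\sigma_p\text{ admissible}}\ \sum_k\mu_k\pi_{-p}^{\sigma^k}(I)\,e_k(\sigma_p),\tag{4}$$

and that the response attains the maximum. Thus $|q^\mu(I,a)|\le2$.

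For the two-component mixture, put $x=\alpha\pi^\sigma_{-p}(I)/\pi^{\bar\sigma}_{-p}(I)$. By (4), $q^\mu(I,a)=(q^{\bar\sigma_o}(I,a)+xe)/(1+x)$ for some $|e|\le2$. The change is at most $4x$.

(c) By (4), $q_a-Q^\sigma(I,a)$ is the difference of two expected sums of bonuses, each in $[0,mD\tau]$. Since $\phi(q)=\langle q,\sigma(I)\rangle+b(\sigma(I))$, the same holds for $\phi(q)-Q^\sigma(I)$. ∎

### Proof for Lemma 3

Define the following functions of $z$:

$$r_p=\pi_p^{\sigma'}/\pi_p^\sigma,\qquad\xi_p=1-r_p,\qquad\Delta_p=\beta^\sigma_p-\beta_p^{\sigma'},\qquad U=u_1+\beta_1^{\sigma'}-\beta_2^{\sigma'}.$$

The expression to be bounded equals

$$\mathbb E^\sigma\big[(U+\Delta_1-\Delta_2)-r_2(U+\Delta_1)-r_1(U-\Delta_2)+r_1r_2U\big]=\mathbb E^\sigma\big[U\xi_1\xi_2+\Delta_1\xi_2-\Delta_2\xi_1\big].$$

Write $K_p=K_p(\sigma,\sigma'\mid\sigma)$. Since $\mathbb E^\sigma r_p=1$, we have $K_p=\mathbb E^\sigma[r_p-1-\ln r_p]$. On $(0,2]$, $r-1-\ln r\ge(1-r)^2/4$. Therefore $\mathbb E^\sigma\xi_p^2\le4K_p$.

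Each $\Delta_p$ is a sum of at most $D$ terms. Lemma 1(d) gives $\mathbb E^\sigma\Delta_p^2\le4Dm^2\tau^2K_p\le4K_p$.

As $|U|\le2$, the Cauchy–Schwarz inequality bounds the expression by $16\sqrt{K_1K_2}\le8(K_1+K_2)$. ∎

## Appendix B: Proofs for One Stage

### Proof for Theorem 1

Consider one iteration, and let $\bar\sigma^+$ be the new average. The update gives $(1+\alpha)\pi_p^{\bar\sigma^+}=\pi_p^{\bar\sigma}+\alpha\pi_p^\sigma$. For the analysis, let $\sigma_p^\dagger$ be the exact response to $[\bar\sigma_o]+\alpha[\sigma_o]$.

*Step 1: the three responses are close.* By Assumption 1,

$$\frac\theta4\le\alpha\max_{I\in\mathcal J}\frac{\pi^{\tilde\sigma}_{-p}(I)}{\pi^{\bar\sigma}_{-p}(I)}\le\theta .\tag{5}$$

Fix an active $I$. By Lemma 2(b), the vectors that define $\tilde\sigma(I)$ and $\sigma(I)$ are within $\delta\le\theta$ and $4\theta+\delta\le5\theta$ of $q^{\bar\sigma_o}(I,\cdot)$, respectively. By Lemma 1(c), each player's own reach of any history under $\tilde\sigma$ and $\sigma$ differs by a factor of at most $e^{48D\theta/\tau}<2$.

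It follows that $\alpha\pi^\sigma_{-p}(I)\le2\theta\pi^{\bar\sigma}_{-p}(I)$, so the vector that defines $\sigma^\dagger(I)$ is within $8\theta$ of $q^{\bar\sigma_o}(I,\cdot)$. Any two of the three vectors are thus within $13\theta$. Own reaches under any two of $\tilde\sigma,\sigma,\sigma^\dagger$ differ by a factor of at most $e^{104D\theta/\tau}=e^{0.65}<2$. In particular,

$$\alpha\max\{\pi^\sigma_{-p}(I),\pi^{\sigma^\dagger}_{-p}(I)\}\le2\theta\,\pi^{\bar\sigma}_{-p}(I)\qquad(I\in\mathcal J).\tag{6}$$

*Step 2: approximate optimality.* Put $\mu=[\bar\sigma_o]+\alpha[\tilde\sigma_o]$ and

$$E=2Dw\delta^2/\tau,\qquad X_p=K_p(\sigma^\dagger,\sigma\mid\bar\sigma),\qquad Y_p=K_p(\sigma,\tilde\sigma\mid\bar\sigma).$$

For any admissible $\sigma'_p$, the sum $\sum_{I\in\mathcal J_p}\pi_p^{\sigma'}(I)\pi^{\bar\sigma}_{-p}(I)$ is the expected number of active moves of $p$. It is therefore at most $Dw$. By (5), $\pi^{\bar\sigma}_{-p}\le\pi^\mu_{-p}\le2\pi^{\bar\sigma}_{-p}$ on $\mathcal J_p$. Lemmas 2(a) and 1(c) now give

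$$F_p(\sigma_p^\dagger,\mu)\le V_p(\mu)-\tfrac\tau4X_p+2E\le F_p(\sigma_p,\mu)-\tfrac\tau4X_p+4E,\tag{7}$$

$$F_p(\sigma_p,\bar\sigma_o)\le V_p(\bar\sigma_o)-\tfrac\tau4Y_p+E.\tag{8}$$

*Step 3: the gap contracts.* The opponent's expected bonus is $\sum_{I\in\mathcal I_o}\pi_{-o}(I)\,b\big(\pi_o(I)\sigma_o(I,\cdot)\big)$, which is concave in its sequence-form strategy. The other terms of $F_p$ are linear in that strategy. Hence $F_p$ is convex in it, and

$$(1+\alpha)V_p(\bar\sigma^+_o)\le V_p([\bar\sigma_o]+\alpha[\sigma_o])=F_p(\sigma_p^\dagger,\mu)+\alpha\big(F_p(\sigma_p^\dagger,\sigma_o)-F_p(\sigma_p^\dagger,\tilde\sigma_o)\big).$$

Applying (7) and then (8) yields

$$(1+\alpha)V_p(\bar\sigma_o^+)\le V_p(\bar\sigma_o)+\alpha F_p(\sigma_p,\sigma_o)+\alpha C_p-\tfrac\tau4(X_p+Y_p)+5E,$$

where

$$C_p=F_p(\sigma_p^\dagger,\sigma_o)-F_p(\sigma_p^\dagger,\tilde\sigma_o)-F_p(\sigma_p,\sigma_o)+F_p(\sigma_p,\tilde\sigma_o).$$

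By Step 1, Lemma 3 applies to $\langle\sigma_p^\dagger,\sigma_o\rangle$ and $\langle\sigma_p,\tilde\sigma_o\rangle$. With (6), it gives

$$\alpha C_p\le8\alpha\big(K_p(\sigma^\dagger,\sigma\mid\sigma)+K_o(\sigma,\tilde\sigma\mid\sigma^\dagger)\big)\le16\theta(X_p+Y_o).$$

Sum over both players. Since $F_1+F_2=0$ and $16\theta\le\tau/4$,

$$(1+\alpha)G(\bar\sigma^+)\le G(\bar\sigma)+10E.\tag{9}$$

*Step 4: the steps are large in aggregate.* Index the averages and steps of the stage by $t$. Put $S_t=\prod_{i\le t}(1+\alpha_i)$ and $W_t(I)=S_t\pi^{\bar\sigma^t}_{-p}(I)$. Then

$$\frac{W_t(I)}{W_{t-1}(I)}=1+\alpha_t\frac{\pi^{\sigma^t}_{-p}(I)}{\pi^{\bar\sigma^{t-1}}_{-p}(I)}\ge1 .$$

At an infoset attaining the maximum in (5), this ratio is at least $1+\theta/8$, by Step 1. Some infoset $I$ attains the maximum in at least $T/n$ iterations.

Since $\bar\sigma^0$ is uniform on $\mathcal J$, we have $\pi^{\bar\sigma^T}_{-p}(I)\le m^D\pi^{\bar\sigma^0}_{-p}(I)$. Therefore

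$$S_T\ge m^{-D}(1+\theta/8)^{T/n}\ge m^{-D}e^{\theta T/(9n)}.$$

Plays that avoid $\mathcal J$ have the same probabilities and bonuses under all admissible profiles, so their contributions to $V_1+V_2$ cancel. The other plays contribute at most $2w$ to each term. Thus $G(\bar\sigma^0)\le4w$. Iterating (9) gives $G(\bar\sigma^T)\le4w/S_T+10TE$, which is the stated bound. ∎

### Proof for Corollary 1

Since $T\ge9/\theta$ and $\tau=160D\theta$, we have $\delta^2\le\tau/(40DT)\le\theta^2$. Theorem 1 gives $G(\bar\sigma)\le\varepsilon/2$. In the first stage every strategy is admissible, and $|F_p-u_p|\le mD\tau$. Hence $\epsilon(\bar\sigma)\le G(\bar\sigma)+2mD\tau\le\varepsilon$. ∎

### Proof for Proposition 2

*The game.* Let $c=\tau^{n/3}$. The infosets $I_1,\dots,I_n$ belong alternately to the two players, and $I_i$ has actions $s_i=\pm1$. Chance secretly draws $i\in\{1,\dots,n\}$ with probability proportional to $c^i$.

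- If $i=1$, there is one move, at $I_1$, and the payoff is zero.
- If $i>1$, there is a hidden move at $I_{i-1}$ and then a move at $I_i$. The owner of $I_i$ receives $s_{i-1}s_i$.

Reaches of infosets do not depend on the strategies. Report them exactly, so that $\alpha=\tau/320$.

*The errors.* Let $y_i$ be the mean action at $I_i$ under the normalized opponent mixture. For $i>1$, the normalized RSV of $s_i$ is within $2c$ of $s_iy_{i-1}$ plus a term independent of $s_i$. Report that expression.

At $I_1$, report $s_1y_0$ plus the corresponding term, where $y_0\in\{0,c\}$. All errors are at most $2c$.

For two actions with mean $x$, the bonus is $\tau(1+\sqrt{1-x^2})$. By Lemma 1(b), the reported values $\pm y$ therefore produce the mean action $f(y)=y/\sqrt{y^2+\tau^2}$.

Let $t_0\le\lceil1/\alpha\rceil\le T$ be the least integer with $(1+\alpha)^{t_0}\ge2$. Use $y_0=0$ in the first $T-t_0$ iterations, so that all strategies stay uniform. Use $y_0=c$ afterwards. All mean actions then remain nonnegative.

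*Amplification.* Let $\bar x_i$ be the mean action of $\bar\sigma(I_i)$, put $\bar x_0=c$, and let $\ell=\lceil\sqrt\tau/\alpha\rceil$. Suppose that $\bar x_{i-1}\ge x$ from some iteration on, where $0<x\le\tau$. From then on, the responses at $I_i$ have mean at least $f(x/2)\ge x/(3\tau)$. After $\ell$ further iterations, and at all later times,

$$\bar x_i\ge\big(1-(1+\alpha)^{-\ell}\big)\frac x{3\tau}\ge\frac{x}{6\sqrt\tau}\ge\tau^{-1/3}x$$

for small $\tau$. By induction, $\bar x_{n-2}\ge\tau^{2/3}$ after the first $(n-2)\ell$ of the last $t_0$ iterations.

Let $\tau\to0$ with $n$ fixed. Then $(n-2)\ell\alpha=o(1)$, so the remaining iterations have total weight $\frac12-o(1)$ in the final average. Their responses at $I_{n-1}$ have mean at least $f(\tau^{2/3}/2)=1-o(1)$.

At the end, $\bar x_{n-1}\ge\frac12-o(1)$, while $\bar x_n\le1-(1+\alpha)^{-t_0}=\frac12+o(1)$. Playing $+1$ at $I_n$ gains $\bar x_{n-1}(1-\bar x_n)\ge\frac14-o(1)$. ∎

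## Appendix C: Proofs for Staged ReCFR

### Proof for Lemma 4

Run the stage with exact estimates. By Lemmas 1(a) and 2(b), all responses give each active action probability at least $(\tau/5)^2$. So do the uniform strategy and all averages.

The gap is continuous, and it tends to zero by Theorem 1. A limit point $\sigma^*$ of the averages is therefore fully mixed, with $G(\sigma^*)=0$. By Lemmas 2(a) and 1(b), each $\sigma^*_p$ is the response to $\sigma^*_o$.

For a fully mixed admissible $\sigma$, the zero-sum property and the same two lemmas give

$$G(\sigma)\ge\sum_pF_p(\sigma_p^*,\sigma_o)=\sum_p\big(V_p(\sigma_o^*)-F_p(\sigma_p,\sigma_o^*)\big)\ge\frac\tau2\sum_pK_p(\sigma,\sigma^*\mid\sigma^*).$$

Put $\sigma'=\langle\sigma_1,\sigma_2^*\rangle$ and $\sigma''=\langle\sigma_1^*,\sigma_2\rangle$. Relative entropy dominates $\mathsf H^2$, so

$$\mathsf H(\sigma',\sigma^*)^2+\mathsf H(\sigma'',\sigma^*)^2\le2G(\sigma)/\tau .$$

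Reach probabilities factor over the players, so $\pi^\sigma(z)\pi^{\sigma^*}(z)=\pi^{\sigma'}(z)\pi^{\sigma''}(z)$ for every $z$. Hence

$$\mathsf H(\sigma,\sigma^*)=\mathsf H(\sigma',\sigma'')\le\mathsf H(\sigma',\sigma^*)+\mathsf H(\sigma'',\sigma^*)\le2\sqrt{G(\sigma)/\tau}.\qquad∎$$

### Proof for Theorem 2

For stage $j$, let $w_j$ be the weight, $G_j$ the gap function, $\sigma^j$ the final profile, and $\sigma^{*j}$ the profile of Lemma 4. Let $\sigma$ be the output of the last stage, and put $r_j=2\sqrt{\zeta w_j/\tau}$.

*Step 1: the weights decrease geometrically.* A play that meets $\mathcal J$ meets it between $1$ and $2D$ times. At the end of stage $j$, therefore, $w_j\le M\le4Dw_j$.

Every infoset frozen at this point has $\pi^{\sigma^j}(I)\ge w_j/(32Dn)$. The others have total reach at most $M/(16D)\le w_j/4$. Since $\sigma^j$ is admissible in the next stage, $w_{j+1}\le w_j/4$ and $r_{j+1}\le r_j/2$.

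*Step 2: later stages move the play little.* Freezing only removes admissible strategies, so $G_{j+1}(\sigma^j)\le G_j(\sigma^j)\le\zeta w_j$. By Lemma 4, $\sigma^j$ is within distance $r_j$ of both $\sigma^{*j}$ and $\sigma^{*(j+1)}$. The triangle inequality along $\sigma^{*j},\sigma^j,\sigma^{*(j+1)},\dots,\sigma$ gives

$$\mathsf H(\sigma^{*j},\sigma)\le2\sum_{i\ge j}r_i\le4r_j .$$

Fix an infoset $I$, let $j$ be the stage that freezes it, and write $\sigma^*=\sigma^{*j}$. Put $x=\sqrt{w_j/(32Dn)}$. The choice of $\zeta$ gives $r_j=\tau x/32$. Therefore

$$\sqrt{\pi^{\sigma^*}(I)}\ge\sqrt{\pi^{\sigma^j}(I)}-r_j\ge x/2,$$

and so

$$\mathsf H(\sigma^*,\sigma)\le\frac\tau4\sqrt{\pi^{\sigma^*}(I)} .\tag{10}$$

*Step 3: conditional values are stable.* Let $\mathcal E$ be a nonempty set of plays. Let $y$ and $y^*$ be the vectors $\sqrt{\pi^\sigma}$ and $\sqrt{\pi^{\sigma^*}}$ restricted to $\mathcal E$. The Hellinger distance between the two laws conditioned on $\mathcal E$ is

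$$\left\|\frac y{\|y\|_2}-\frac{y^*}{\|y^*\|_2}\right\|_2\le\frac{2\|y-y^*\|_2}{\|y^*\|_2}.$$

Their $\ell_1$ distance is at most twice this. Since $|u_p|\le1$,

$$\big|\mathbb E^\sigma[u_p\mid\mathcal E]-\mathbb E^{\sigma^*}[u_p\mid\mathcal E]\big|\le\frac{4\,\mathsf H(\sigma^*,\sigma)}{\sqrt{\pi^{\sigma^*}(\mathcal E)}} .\tag{11}$$

Let $q$ be the normalized RSVs at $I$ against $\sigma_o^*$ in stage $j$, with gaps $d_a$. Lemma 1(a) gives $\sigma^*(I,a)\ge(\tau/d_a)^2$. Apply (10) and (11) to the plays through $I$, and to the plays through $(I,a)$:

$$|Q^\sigma(I)-Q^{\sigma^*}(I)|\le\tau,\qquad|Q^\sigma(I,a)-Q^{\sigma^*}(I,a)|\le d_a .$$

Now use Lemma 2(c) and $q_a+d_a=\phi(q)$:

$$Q^\sigma(I,a)\le\phi(q)+mD\tau\le Q^\sigma(I)+2mD\tau+\tau\le Q^\sigma(I)+3mD\tau .\tag{12}$$

*Step 4: from one move to a continuation strategy.* Every infoset is frozen in some stage, so (12) holds for all $I$ and $a$. Let $\Gamma(I)$ be the largest conditional gain at $I$ over all continuation strategies. By perfect recall,

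$$\Gamma(I)=\max_a\Big\{Q^\sigma(I,a)-Q^\sigma(I)+\sum_{I'\in Succ_p(I,a)}\frac{\pi^\sigma_{-p}(I')}{\pi^\sigma_{-p}(I)}\Gamma(I')\Big\}.$$

The coefficients sum to at most one, and a player moves at most $D$ times. Backward induction gives $\Gamma(I)\le3mD^2\tau$. ∎

### Proof for Theorem 3

The parameters satisfy $\tau\le1/(mD)$. As in Corollary 1, $\delta^2\le\tau/(40DT)\le\theta^2$, so Theorem 1 applies to every stage.

The choices of $T$ and $\delta_0$ make each of its two terms at most $\zeta w/2$. Theorem 2 then gives $\epsilon_{\rm seq}(\bar\sigma)\le3mD^2\tau=\varepsilon$.

There are at most $n$ stages, and $T=\Theta(nD\Lambda/\tau)$. Hence $\delta_0^2=\Theta\big(\tau^5/(n^2D^3\Lambda)\big)$. Substituting the value of $\tau$ gives the stated orders. ∎

### Proof for Corollary 2

A transition from $(I,a)$ arrives at $I'\in Succ_p(I,a)$ with probability $\pi^\mu_{-p}(I')/\pi^\mu_{-p}(I)$. By (2), the target has mean $q^\mu(I,a)$ when the estimates at the successors are exact.

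Both maps in (3) are $1$-Lipschitz in the maximum norm. With inexact successors, the bias of the target is therefore at most their largest error.

All targets lie in $[-2,3]$. Conditioned on the earlier samples, Hoeffding's inequality shows that a sample mean deviates from its expectation by more than $\delta_0/D$ with probability at most

$$2\exp\!\big(-2B\delta_0^2/(25D^2)\big)\le\eta/(2n^2mT).$$

At most $2n^2mT$ means are computed, so with probability at least $1-\eta$ none deviates that much. Clipping cannot increase an error, by Lemma 2(b). Errors add over at most $D$ levels, so Assumption 1 holds with $\delta=\delta_0$, and Theorem 3 applies. The number of transitions is at most $2n^2mTB$. ∎
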